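# The Number of Items Determines the Communication Exponent of Federated Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the federated contextual cascading bandits of Yang et al. (2024). In this model, $M$ asynchronous agents serve users from $J$ unknown clusters, each round brings $I$ items with i.i.d. features in $\mathbb R^d$, and only some lists of these items are feasible. The communication needed for near-optimal regret was known to lie between roughly $M$ and $dM^2$. We show that it depends on a parameter that appears in neither bound.

Let $r=I-k+1$, where every feasible list has $k$ positions that are examined with at least constant probability. For fixed $I$ and sufficiently long polynomial horizons, the optimal regret $\tilde O(\sqrt{dJT})$ takes
$$\tilde\Theta\big(M\min\{d,\ (M/J)^{1-2/r}\}\big)$$
contacts with the server. With one cluster, single-item lists and large $d$, the cost is thus $M$ for two items, $M^{4/3}$ for three and $M^{3/2}$ for four. We also determine the trade-off between regret and communication below this threshold, up to logarithmic factors.

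## 1 Introduction

A recommender can rarely display every item it retrieves. Eligibility rules depend on item attributes and change over time, as when product categories are released in stages. The FedC³B model of Yang et al. (2024) contains both ingredients of this situation. Item features are i.i.d., an assumption inherited from the clustering of bandits. The set of feasible lists is arbitrary, as in combinatorial cascading bandits.

For this model, Yang et al. give the algorithm FedC³UCB-H, with $\tilde O(dM^2)$ communication and regret
$$O\Big(d\sqrt{JKT}\log T+M\big(d\gamma^{-2}\tilde\lambda_x^{-1}+\tilde\lambda_x^{-2}\big)\log T\Big).\tag{1}$$
Here $K$ bounds the list length, $\gamma$ is the gap between clusters, and $\tilde\lambda_x$ measures item regularity. They leave open the factor $dM$ between this communication cost and the lower bound of order $M$.

Their analysis uses item regularity only to recover the clusters. We show that it also governs communication. A feasibility rule forces agents to communicate by hiding a category of items and releasing it later. With i.i.d. items, hiding cannot be perfect. If hidden categories have total mass $q$, then with probability about $q^r$ too few other items arrive to fill a list, and a hidden item must be shown. These leaks are rare, but the server can pool them over a whole cluster. The exponent $1-2/r$ comes from balancing the pooled leaks against what a single agent learns after a release.

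| Result | Items | Regret | Communication |
|---|---|---|---|
| He et al. (2022), $J=K=1$ | adversarial | $d\sqrt T$ | $dM^2$ sufficient, $M$ necessary |
| Fan et al. (2023), $J=K=1$ | oblivious | $\sqrt{dT}$ | $dM^2$ sufficient |
| Yang et al. (2024) | i.i.d., constrained | $d\sqrt{JT}$ | $dM^2$ sufficient |
| This paper | i.i.d., constrained | $\sqrt{dJT}$ | $M\min\{d,(M/J)^{1-2/r}\}$ necessary and sufficient |

*Table 1: Leading terms for asynchronous algorithms, with $I$ and $K$ fixed and logarithms omitted.*

### 1.1 Our Contributions

**Lower Bound.** Our main result bounds the regret of every algorithm that makes $B\le d/10$ contacts per agent in expectation (Theorem 1). It holds even if the clusters are known and the server can initiate contacts. One consequence is that three items per round can make $\Omega(dM)$ contacts necessary even for the weaker guarantee (1).

**Matching Algorithm.** A protocol that schedules contacts by the clock alone attains this trade-off for every item distribution (Theorem 2). It does not know the distribution, the gap or the number of clusters.

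**Cost of Clustering.** The second term of (1) grows exponentially with $I$. We show that under feasibility constraints no algorithm avoids an exponential dependence (Proposition 1).

## 2 Related Work

**Cascading Bandits.** Kveton et al. (2015) introduced cascading bandits, and Li et al. (2016) added linear contexts and general feasible sets. We weight estimation errors by examination probabilities, as this literature does (see also Liu et al. 2023). These works have a single learner.

**Online Clustering of Bandits.** Item regularity and graph-based clustering are due to Gentile, Li and Zappella (2014), and Li and Zhang (2018) extended them to cascades. The constant $\tilde\lambda_x$ appears in Wang et al. (2023) and Yang et al. (2024). Li et al. (2025) observed that it is exponentially small in $I$, and they avoid it by uniform exploration when every item can be played. Proposition 1 shows that this improvement does not extend to constrained lists.

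**Federated and Batched Linear Bandits.** Wang et al. (2020) and He et al. (2022) prove communication lower bounds of order $M$, up to logarithms, by considering agents that stay silent. Amani et al. (2023) prove a bound of $\Omega(dM)$ bits, which does not bound the number of contacts. Karpov and Zhang (2024) study logarithmically many synchronous rounds for multi-armed bandits.

Our construction combines the silent-agent argument with a staged release of coordinates, a device from batched bandits with adversarial contexts (Han et al. 2020; Ruan, Yang and Zhou 2021). Our algorithm builds on the layered estimates of Auer (2002) and Chu et al. (2011), which Fan et al. (2023) brought to the federated setting.

**Smoothed Adversaries.** An item selected from $I$ i.i.d. draws has density at most $I$ relative to their law. It is therefore smoothed in the sense of Block, Rakhlin and Shetty (2024), and our Lemma 5 resembles their bound on the number of surprising rounds. Smoothness limits how often an item can be shown. Our exponent also requires a limit on how rarely it can be shown, which is Lemma 4.

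## 3 Problem Setup

**Notations.** Write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The *Gram matrix* of a collection of feature–click pairs $(x,w)$ is $V=\mathbf I_d+\sum xx^\top$, and its *ridge estimate* is $V^{-1}\sum wx$. A tilde hides factors polylogarithmic in $d,I,M,T$. We assume $T\ge8$.

**Federated Contextual Cascading Bandits.** Each user $u\in[M]$ has an agent and an unknown vector $\theta_u$ in the unit ball of $\mathbb R^d$. Users with equal vectors form the clusters $\mathcal V_1,\dots,\mathcal V_J$.

In round $t\in[T]$, a user $u_t$ arrives. Its agent sees features $x_{t,1},\dots,x_{t,I}$ in the unit ball and a nonempty set $\mathcal A_t$ of lists, each of at most $K$ distinct items. It plays a list $a_t\in\mathcal A_t$. Item $i$ is attractive, independently of the others, with probability $\bar w_t(i)=\langle\theta_{u_t},x_{t,i}\rangle\in[0,1]$. The user examines the list in order, clicks the first attractive item and stops. The agent observes the outcomes of the examined items.

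For a list $a$ and weights $w$, the probability of examining position $i$ and the expected reward are
$$p_i(a,w)=\prod_{i'<i}(1-w(a_{i'})),\qquad f(a,w)=1-\prod_i(1-w(a_i)).$$

**Assumption 1 (Gap).** Vectors of different clusters are at distance at least $\gamma$.

**Assumption 2 (Arrivals).** The user $u_t$ is uniform on $[M]$ and independent of the past.

**Assumption 3 (Item regularity).** The features of a round are i.i.d. from a law $\rho$, independently of $u_t$ and the past. The least eigenvalue of $\mathbb E_\rho[xx^\top]$ is $\lambda_x>0$. For every unit vector $v$, the variable $(v^\top x)^2$ is $\sigma$-sub-Gaussian about its mean. Set
$$\tilde\lambda_x=\int_0^{\lambda_x}\big(1-e^{-(\lambda_x-y)^2/(2\sigma^2)}\big)^I\,dy.$$

**Assumption 4 (Feasible sets).** We have $\mathcal A_t=F_t(u_t,x_{t,1},\dots,x_{t,I})$ for arbitrary maps $F_t$ fixed in advance. Every $a\in\mathcal A_t$ has at least $k$ items and satisfies $p_k(a,\bar w_t)\ge\kappa>0$. We write $r=I-k+1$ and assume $r\ge2$.

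**Remark.** Assumptions 1–3 are those of Yang et al. By Hoeffding's lemma we may take $\sigma\le1/2$. Yang et al. place no condition on how $\mathcal A_t$ is generated, so Assumption 4 only strengthens our lower bounds. Those bounds use the freedom of $F_t$ to depend on both time and features. Our upper bounds need $F_t$ not to react to past clicks, as in Chu et al. (2011) and Fan et al. (2023). The condition involving $k$ always holds with $k=\kappa=1$, in which case $r=I$.

**Learning Objective.** The regret is $\mathrm{Reg}(T)=\mathbb E\sum_tR_t$, where
$$R_t=\max_{a\in\mathcal A_t}f(a,\bar w_t)-f(a_t,\bar w_t).$$
This is the regret of Yang et al. with an exact oracle.

**Communication Model.** At the end of a round, the active agent may contact the server and exchange messages with it. The expected number of contacts is $\mathrm{Com}(T)$. Agents know $T,M,I,K,k$ and the index $t$ of the current round.

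## 4 The Proposed Algorithm

The algorithm shows that our lower bound is tight. It runs in epochs, where epoch $e\ge0$ consists of the rounds $2^e\le t<2^{e+1}$. Within an epoch we use the clock $\tau=t-2^e+1$. Set
$$L=\lceil\log_2T\rceil,\qquad \beta=1+\sqrt{\log(2ILT)},\qquad s_\ell=2^{-\ell},\qquad \epsilon_\ell=\frac{s_\ell}{K\beta}.$$

**Agent-side list selection.** Feature–click pairs, called *records*, are kept in $L$ layers. All records are discarded when the epoch changes. An agent's *view* of a layer consists of its last download of that layer and its own unsent records. Let $V_\ell$ and $\hat\theta_\ell$ be the Gram matrix and ridge estimate of its view of layer $\ell$. Ties below are broken by a fixed order.

> **Algorithm 1: SelectList**
>
> 1. Set $S=\mathcal A_t$, and set $\bar p_i(a)=1$ for all lists $a$ and positions $i$.
> 2. For $\ell=1,\dots,L$:
>    - If some $a\in S$ and position $i$ satisfy $\bar p_i(a)\|x_{t,a_i}\|_{V_\ell^{-1}}>\epsilon_\ell$, return $a$ with *stage* $\ell$. Call $a_i$ the *witness*.
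>    - Let $\hat w(i)$ be $\langle\hat\theta_\ell,x_{t,i}\rangle$ clipped to $[0,1]$.
>    - Keep only those $a\in S$ with $f(a,\hat w)\ge\max_{a'\in S}f(a',\hat w)-2s_\ell$.
>    - For positions $i>k$, set $\bar p_i(a)=\min\{1,\ p_i(a,\hat w)+s_\ell\}$.
> 3. Return a list of $S$ with stage $L+1$.

The agent plays the returned list and draws a uniform *tag* $(\ell_t,i_t)\in[L]\times[K]$. If the stage is at most $\ell_t$ and position $i_t$ was examined, it records that position's feature and click in layer $\ell_t$. The random tag lets a leaked item reach every layer that needs it, while keeping the noise within each layer independent.

**Server-side clustering.** Each agent also keeps the Gram matrix $G_u$ and ridge estimate $\tilde\theta_u$ of all its first-position observations since round 1. At its first arrival in each epoch, it contacts the server and reports the ellipsoid
$$\{\theta:\|\theta-\tilde\theta_u\|_{G_u}\le\beta_0\},\qquad \beta_0=1+\sqrt{d\log(1+T)+2\log(MT)}.$$
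Before any report, the server uses $G_u=\mathbf I_d$ and $\tilde\theta_u=0$.

When an epoch begins, the server joins users whose latest ellipsoids intersect. The connected components are the *groups* for that epoch. An agent learns the size $m$ of its group at its first contact.

**Asynchronous communication protocol.** To *exchange* a layer, an agent uploads its unsent records in that layer and then downloads all records that its group has uploaded to that layer. Sending sufficient statistics is enough. We consider two protocols.

- *Timed protocol with parameter $B\ge4$.* The agent exchanges all layers at its first arrival in the epoch. It does so again whenever it arrives at a time $\tau\ge(1+1/B)\tau_{\rm last}$, where $\tau_{\rm last}$ is the time of its previous contact.
- *Triggered protocol.* Let $W_\ell$ be the Gram matrix of the agent's last download of layer $\ell$, initially $\mathbf I_d$. The agent exchanges layer $\ell$, and only that layer, when its unsent records there satisfy $\sum\|x\|^2_{W_\ell^{-1}}\ge1/m$.

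The timed protocol attains the new trade-off. The triggered protocol adapts the determinant rule of He et al. (2022) and covers the remaining budgets, of order $dM$ and above.

## 5 Theoretical Analysis

Define
$$B^*=r\Big(\frac MJ\Big)^{1-2/r},\qquad \Phi(B)=\max\Big\{1,\ \min\Big\{\sqrt{M/J},\ (B^*/B)^{\frac r{2r-2}}\Big\}\Big\}.$$

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $d\ge10$, $J\le M$, $I>k\geq 1$, $T\ge kd^4M^2$ and $1/8\le B\le d/10$. There is a finite family of instances satisfying Assumptions 1–4, with lists of length exactly $k$ and
$$\kappa=\frac12,\qquad\gamma\ge\frac1{4kJ},\qquad\lambda_x\ge\frac1{48kd^2M},\tag{2}$$
on which the worst-case regret of any algorithm is at least

- (a) $c\sqrt{dJT/k}\;\Phi(B)$, if $\mathrm{Com}(T)\le BM$ throughout the family;
- (b) $c\sqrt{dMT/k}$, if $\mathrm{Com}(T)\le M/8$ throughout the family;
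- (c) $c\sqrt{dJT/k}$, whatever its communication.

This remains true if the clusters, $\rho$ and the maps $F_t$ are known, and if the server may contact any agent at the end of any round at unit cost.

**Theorem 2 (Upper bound).** Suppose Assumptions 1–4 hold. Let $T_0=Md/(\gamma^2\tilde\lambda_x)$ if $J\ge2$, and $T_0=0$ if $J=1$.

(a) The timed protocol has $\mathrm{Com}(T)=O(BM\log^2T)$ and
$$\mathrm{Reg}(T)=\tilde O\big(kK^{3/2}\kappa^{-1/2}\sqrt{dJT}\;\Phi(B)+BM+T_0\big).$$

(b) The triggered protocol has $\mathrm{Com}(T)=O(dM\log^3T)$ and
$$\mathrm{Reg}(T)=\tilde O\big(K^{3/2}\kappa^{-1/2}\sqrt{dJT}+KdM+T_0\big).$$

**Corollary 1.** Fix $I,K,k$ and $\kappa\le1/2$. Let $M\to\infty$ with $M/J\ge M^{\Omega(1)}$ and $10\le d\le M^{O(1)}$, and let $T$ be a sufficiently large fixed power of $M$. Consider all instances whose $\gamma$ and $\lambda_x$ obey (2).

1. The least communication that permits regret $\tilde O(\sqrt{dJT})$ is $\tilde\Theta\big(M\min\{d,(M/J)^{1-2/r}\}\big)$.
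2. If $r\ge3$ and $M/J\ge d^6$, every algorithm with guarantee (1) has $\mathrm{Com}(T)>dM/10$ on some instance.

**Proposition 1.** Let $I\ge2$, $\gamma\le1/4$ and $M\le T\le M3^I/(40\gamma^2)$. Every algorithm, even with unlimited communication, has regret at least $\sqrt{MT}/234$ on some instance with $d=3$, $K=1$, $J\le2$, $\lambda_x=1/3$ and gap at least $\gamma$.

**Discussion and Comparison.** For constant $K$ and $\kappa$, the leading terms of Theorems 1 and 2 match up to logarithms. Three features of the trade-off stand out.

First, it is gradual. For $r=3$ and $J=1$, the regret exceeds the centralized optimum by a factor $M^{1/4}B^{-3/4}$ until $B$ reaches $\min\{d,M^{1/3}\}$. With a fixed set of arms, by contrast, regret falls from the non-cooperative rate to the optimal one within a logarithmic range of budgets (Wang et al. 2020).

Second, longer lists save communication. Each additional mandatory position lowers $r$ by one, and $\tilde O(M)$ contacts suffice when $I=k+1$.

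Third, the bounds are also tight in $I$ when $J=1$, where there is no clustering term. For $r\ge\log M$, the threshold becomes $\tilde\Theta(M\min\{d,rM\})$.

For the clustering term, take $M=2^I$, $\gamma=1/4$ and the largest permitted $T$ in Proposition 1. The regret is then $\Omega(M3^{I/2})$. This rules out any guarantee of the form $\tilde O(d\sqrt{JKT})+M\cdot\mathrm{poly}(d,I,1/\gamma,1/\lambda_x,\log T)$.

**Proof sketch.** Take $I$ constant. Give each of $d$ rare item types mass $q/d$, and release the types in $B$ blocks during $B$ phases. Before a type is released, a cluster sees about $Tq^r/(Jd)$ leaked samples of it. During its phase, one agent sees about $Tq/(BMd)$ samples.

If $q^{r-1}=J/(BM)$, the two counts agree, so an agent that is silent during a phase does essentially no better than it would alone. The resulting regret is $\sqrt{dMTq/B}$, which is the bound in Theorem 1(a).

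For the converse, we follow the $\rho$-mass of the set of poorly estimated features. Leaks bound the sum of its $r$-th powers (Lemma 4). Because the set only shrinks, the cost of stale information telescopes and gains a factor $1/B$ (Lemma 5). Full proofs are in the Appendix.

## 6 Future Directions

Our bounds differ by factors polynomial in $K$ and $1/\kappa$, and they do not determine the exact clustering term. Algorithm 1 enumerates the feasible lists, which is efficient for constant $K$, and we do not know whether an approximation oracle suffices in general. The trade-off also remains open for feasible sets that react to past clicks. See Jin (2026) for adaptive action sets with a single learner.

# Appendix

## A Lower Bound Analysis

### A.1 Proof of Theorem 1

**Parameters.** Put $D=d-1$, $m=M/J$ and $P=\lceil8B\rceil$. Then $P\le\min\{D,16B\}$. Set
$$\xi=\min\Big\{m^{-1/r},\Big(\frac r{Pm}\Big)^{\frac1{r-1}}\Big\},\qquad \nu=\min\Big\{1,\frac{\xi r}P\Big\},\qquad q=\frac{\xi r}{4I},\qquad \Delta=\frac1{40}\sqrt{\frac{MD}{k\nu T}}.$$
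The definition of $\xi$ gives both $\xi^r\le1/m$ and $\xi^r\le\xi r/(Pm)$. With $v=(r/P)m^{-1/r}$, we also have $\nu=\min\{1,v,v^{r/(r-1)}\}=\min\{1,v^{r/(r-1)}\}$. Hence
$$\xi^r\le\nu/m,\qquad m\nu=\min\big\{m,\ (B^*/P)^{r/(r-1)}\big\}.\tag{3}$$
Moreover $1/(dM)\le\xi\le1$. It follows that $q\le1/4$, $\nu\ge1/(d^2M)$ and $\Delta\le1/(40k\sqrt d)$.

**Items and users.** Let $e_0,\dots,e_D$ be the standard basis. With probability $1-q$, an item is *common* and has feature $e_0/2$. Otherwise it is *rare*, has a uniform type $h\in[D]$, and has feature $(e_0+e_h)/2$.

Split the users into $J$ nonempty clusters of size at most $2M/J$. Draw independent uniform signs $\zeta_{j,h}$, and give cluster $j$ the vector
$$\theta^j=2\mu_je_0+2\Delta\sum_h\zeta_{j,h}e_h,\qquad \mu_j=\frac{1+j/J}{8k}.$$
The attraction probabilities are $\mu_j$ and $\mu_j\pm\Delta$, all in $[1/(16k),1/(2k)]$. The vectors lie in the unit ball, and their coordinates along $e_0$ differ by at least $1/(4kJ)$. Position $k$ of any list is examined with probability at least $1/2$.

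For any vector $z$ we have $\|z\|^2\le(2D+1)z_0^2+2\sum_h(z_0+z_h)^2$. Therefore
$$\mathbb E(z^\top x)^2=\frac14\Big[(1-q)z_0^2+\frac qD\sum_h(z_0+z_h)^2\Big]\ge\frac q{12D}\|z\|^2.$$
Since $I\le kr$, this proves (2).

**Feasible sets.** Split $[D]$ into $P$ blocks and $[T]$ into $P$ consecutive phases, each within a factor two of the average size. Consider a round of phase $b$ with $Z$ rare items. Below, "first" refers to item indices.

- If $Z\ge r$, the round is a *leak*. The only feasible list consists of all $I-Z$ common items and the first $Z-r+1$ rare ones.
- If $Z<r$, the list of the first $k$ common items is feasible. If in addition some item has a type in block $b$, the round is a *decision*, and one more list is feasible. It consists of the first such item followed by the first $k-1$ common items.

In a decision for cluster $j$ and type $h$, the sign $\zeta_{j,h}$ determines the better list. The other list loses $\Delta(1-\mu_j)^{k-1}\ge3\Delta/4$.

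Call an item *exposed* if it belongs to a feasible list. The expected number of rare items exposed through a leak in one round is
$$\mathbb E(Z-r+1)_+\le\mathbb E\binom Zr=\binom Irq^r\le(eIq/r)^r\le\xi^r.\tag{4}$$

Let $\pi_b$ be the probability that a round of phase $b$ is a decision. The expected number of items from block $b$ lies in $[\xi r/(8P),\,\xi r/(2P)]$. Thus $\pi_b\le\nu$. Since $1-e^{-y}\ge\min\{1,y\}/2$, such an item is present with probability at least $\nu/16$.

Given the index of the first such item, each other item is rare with probability at most $q$. By Markov's inequality, $r-1$ or more of them are rare with probability at most $Iq/(r-1)\le1/2$. So
$$\nu/32\le\pi_b\le\nu.\tag{5}$$
By symmetry, leaked types are uniform on $[D]$, and the type in a decision is uniform on its block.

**The information of a silent agent.** Fix a round $t$ of phase $b$, a user $u\in\mathcal V_j$ and a type $h$ in block $b$. Let $E$ be the event that round $t$ is a decision for user $u$ and type $h$. This event is independent of the signs and of all earlier rounds.

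Let $X$ consist of all arrivals, all features and the algorithm's random seeds. Let $O$ consist of the attraction outcomes of all exposed items in two sets of rounds: the rounds before phase $b$, and the rounds of $u$ in phase $b$ before $t$. Note that $X$ determines which items are exposed.

By (3)–(5), the expected number of outcomes in $O$ that concern cluster $j$ and type $h$ is at most
$$T\cdot\frac2J\cdot\frac{\xi^r}D+\frac{2T}P\cdot\frac1M\cdot\nu\cdot\frac{2P}D\le\frac{6\nu T}{MD}.\tag{6}$$
Conditioning on $E$ does not change this expectation.

The Bernoulli divergence satisfies $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$. So flipping $\zeta_{j,h}$ contributes at most $128k\Delta^2$ for each such outcome. Given $E$ and the other signs, the two laws of $(X,O)$ therefore have divergence at most $768/1600<1/2$. By Pinsker's inequality, any function of $(X,O)$ guesses $\zeta_{j,h}$ wrongly with probability at least $1/4$, given $E$.

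Simulate the whole algorithm up to the start of phase $b$, and then simulate agent $u$ alone, without messages. Let $\hat a$ be the list it chooses at time $t$, or a fixed feasible list if it attempts a contact before then. The list $\hat a$ is a function of $(X,O)$. It equals $a_t$ unless $u$ has a contact in phase $b$ before round $t$, an event independent of $E$.

Let $c_{u,b}$ be the probability, under the random signs, that $u$ has a contact during phase $b$. We have shown that
$$\Pr(a_t\text{ is the worse list}\mid E)\ge(1/4-c_{u,b})_+.$$

**Summation.** The budget gives $\sum_{u,b}c_{u,b}\le BM\le PM/8$. The regret averaged over the signs is thus at least
$$\frac{3\Delta}4\cdot\frac T{2P}\cdot\frac\nu{32}\cdot\frac1M\sum_{u,b}\Big(\frac14-c_{u,b}\Big)\ge\frac{\Delta\nu T}{700}=\frac1{28000}\sqrt{\frac{DJT}k\,m\nu}.$$
By (3) and $P\le16B$, this is the inner minimum in $\Phi(B)$, up to an absolute constant. Together with (c), it proves (a).

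For (b) and (c), add to the family two copies of the construction with $P=\xi=\nu=1$.

For (b), take $\Delta=\frac1{40}\sqrt{MD/(kT)}$. No round precedes the phase, so the count in (6) is at most $2T/(MD)$. The same argument applies.

For (c), take $\Delta=\frac1{40}\sqrt{JD/(kT)}$ and let $O$ contain all exposed outcomes before $t$. The count is at most $4T/(JD)$, and $a_t$ itself is a function of $(X,O)$. Each decision is then wrong with probability at least $1/4$, and (5) gives the claim. ∎

### A.2 Proof of Proposition 1

Let $\rho$ be uniform on $\{e_1,e_2,e_3\}$. Items with feature $e_1$ or $e_2$ are always feasible. Items with feature $e_3$ are feasible only when all $I$ items have that feature. Give each user, independently and uniformly, one of the two vectors
$$\theta^\pm=\big(\tfrac14,\ \tfrac14\pm\Delta,\ \tfrac14\pm\tfrac\gamma2\big),\qquad\Delta=\tfrac1{13}\sqrt{M/T}.$$
All attraction probabilities lie in $[1/8,3/8]$, where $\mathrm{kl}(y,y')\le10(y-y')^2$. Flipping one user's sign therefore changes the law of the whole history by divergence at most
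$$\frac TM\big(40\Delta^2+10\gamma^23^{-I}\big)<\frac12.$$
In each round, both $e_1$ and $e_2$ are present with probability at least $2/9$, independently of the past. By Pinsker's inequality, the agent then picks the worse one with probability at least $1/4$. The regret is at least $T\Delta/18=\sqrt{MT}/234$. ∎

## B Analysis of the Regret and Communication Cost

We use three standard facts. Put $\Lambda=2d\log(1+T)$.

**(F1)** *Elliptical potential* (Abbasi-Yadkori et al. 2011, Lemmas 10 and 11). Take at most $T$ vectors $x_i$ in the unit ball, with successive Gram matrices $V_i$. Then $\det V_i\le(1+T)^d$ and $\sum_i\|x_i\|^2_{V_{i-1}^{-1}}\le\Lambda$.

**(F2)** *Confidence ellipsoid* (ibid., Theorem 2). Suppose the features are predictable, the noise is conditionally $1$-sub-Gaussian, and $\|\theta\|\le1$. With probability at least $1-\delta$, the ridge estimate satisfies $\|\hat\theta-\theta\|_V\le1+\sqrt{\log\det V+2\log(1/\delta)}$ at all times.

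**(F3)** *Matrix Chernoff bound* (Tropp 2011, Theorem 3.1). Let $0\preceq X_t\preceq\mathbf I_d$ be a finite adapted sequence with $\sum_t\mathbb E_{t-1}X_t\succeq\mu\mathbf I_d$. Then $\Pr(\lambda_{\min}(\sum_tX_t)\le\mu/2)\le de^{-\mu/8}$.

Let $\omega=\lceil M\log(MT^2)\rceil$. By a union bound, with probability at least $1-1/T$ every user arrives in every window of $\omega$ consecutive rounds. We call this the *window event*. The same bound holds for the windows within an epoch, conditionally on the history before it.

### B.1 Communication Cost Analysis

There are at most $L+1$ epochs. Under the timed protocol, each agent makes at most $1+2B\log T$ contacts per epoch. This gives the communication bound in Theorem 2(a).

For the triggered protocol we follow the counting argument of He et al. (2022). Fix an epoch, a layer and a group of size $m$. Give an exchange *level* $i$ if the server's Gram matrix has determinant in $[2^i,2^{i+1})$ after it. By (F1) there are at most $1+d\log_2(1+T)\le\Lambda$ levels.

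Consider an exchange that is not its agent's first at its level. Let $W$ be the agent's previous download and $G$ the server's matrix before the upload. Then $W\preceq G$ and $\det G<2\det W$, so $G\preceq2W$. The upload multiplies the determinant by at least
$$1+\sum\|x\|^2_{G^{-1}}\ge1+\frac1{2m}.$$
Each level thus has at most $2m$ such exchanges, and at most $m$ others. So
$$\text{the number of exchanges is at most }3m\Lambda.\tag{7}$$
Summing over groups, layers and epochs, and adding the reports, gives $O(dM\log^3T)$ contacts.

### B.2 Technical Lemmas

**Lemma 1 (Clustering).** For $J\ge2$, let
$$n_0=\omega+\Big\lceil\frac M{\tilde\lambda_x}\Big(\frac{32\beta_0^2}{\gamma^2}+8\log(dMT)\Big)\Big\rceil.$$
With probability at least $1-3/T$, the groups equal the clusters in every epoch with $2^{e-1}>n_0$. For $J=1$, with the same probability they do so in every epoch.

*Proof.* By (F2), with probability at least $1-1/T$ every ellipsoid contains its user's vector. Users of the same cluster are then always joined, which settles $J=1$.

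Let $J\ge2$. We may assume $n_0\le T$. As in Yang et al., every unit vector $v$ satisfies
$$\mathbb E\min_i(v^\top x_{t,i})^2\ge\int_0^{\lambda_x}\Pr\big((v^\top x)^2>y\big)^I\,dy\ge\tilde\lambda_x.$$
So each round adds at least $(\tilde\lambda_x/M)\mathbf I_d$ to $G_u$ in conditional expectation. By (F3), with probability at least $1-1/T$, all users have $\lambda_{\min}(G_u)>16\beta_0^2/\gamma^2$ after round $n_0$. Later ellipsoids have diameter less than $\gamma/2$, so those of different clusters are disjoint. On the window event, every user reports such an ellipsoid during epoch $e-1$. ∎

The epochs not covered by the lemma end before round $4n_0$. Epochs with incorrect groups therefore contribute $\tilde O(T_0)+3$ to the regret. **From now on, fix an epoch and condition on a preceding history for which its groups are correct.**

Call a round *accurate* if the active agent's estimates satisfy
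$$|\langle\hat\theta_\ell-\theta_{u_t},x_{t,i}\rangle|\le\beta\|x_{t,i}\|_{V_\ell^{-1}}\qquad\text{for all }\ell\in[L],\ i\in[I].$$

**Lemma 2 (Concentration).** Under either protocol, each round is accurate with probability at least $1-1/T$.

*Proof.* Generate clicks from independent uniform variables $U_{t,i}$ on $[0,1]$. Position $i$ of the played list is attractive when $U_{t,i}$ is at most its attraction probability. Let $\mathcal G_\ell$ be generated by the following variables, over the whole epoch:

- the arrivals, features and tags;
- all $U_{t,i}$ with $i\ne i_t$;
- all $U_{t,i_t}$ with $\ell_t<\ell$.

We claim that $\mathcal G_\ell$ determines the times and features of the records in layer $\ell$, and which of them belong to each view. Use induction on $\ell$, and within it on $t$.

The lower layers, including their clicks, are determined by the outer induction. Whether Algorithm 1 stops by stage $\ell$, and the list it returns in that case, depend only on the current input, the lower layers and the earlier features in layer $\ell$. Whether position $i_t$ is examined depends on that list and on the $U_{t,i}$ with $i<i_t$. Finally, exchanges of layer $\ell$ depend only on the arrivals and on that layer's record times and features. This proves the claim.

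Given $\mathcal G_\ell$, the clicks in a view of layer $\ell$ are thus independent, with centered errors $\eta_i$ of range one. For a current feature $x$,
$$\langle\hat\theta_\ell-\theta_{u_t},x\rangle=\sum_i(x^\top V_\ell^{-1}x_i)\eta_i-x^\top V_\ell^{-1}\theta_{u_t}.$$
The squared coefficients sum to at most $\|x\|^2_{V_\ell^{-1}}$, and the last term has magnitude at most $\|x\|_{V_\ell^{-1}}$. Hoeffding's inequality bounds the failure probability by $2e^{-2(\beta-1)^2}$. A union bound over the $IL$ pairs finishes the proof. ∎

Put $Q=48LK^3\beta^2\Lambda/\kappa$. In a round of stage $\ell\le L$, let $Y_t$ indicate that the witness is recorded in layer $\ell$.

**Lemma 3 (Charging regret to records).** An accurate round of stage $\ell\le L+1$ has $R_t\le8s_\ell$. If $\ell\le L$, the round can be assigned a *scale* $h_t\in[\ell]$ such that its witness $x$ satisfies $\|x\|_{V_\ell^{-1}}>\epsilon_{h_t}$ and the following holds. For any set $\mathcal T$ of accurate rounds of stage $\ell$, where the membership of each round is determined before its tag and clicks are drawn,
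$$\mathbb E\sum_{t\in\mathcal T}R_t\le\frac Q{\Lambda s_\ell}\,\mathbb E\sum_{t\in\mathcal T}Y_t\epsilon_{h_t}^2,\qquad \mathbb E\sum_{t\in\mathcal T}R_t\le LK\,\mathbb E\sum_{t\in\mathcal T}Y_t.\tag{8}$$

*Proof.* Write $p_i=p_i(a,\bar w_t)$. We claim that at the start of stage $\ell$:

- $S$ contains an optimal list, and every list in $S$ has regret at most $8s_\ell$;
- $\max\{p_i,2s_\ell\}\le\bar p_i(a)\le1$ for all $a\in S$ and all $i$;
- $\bar p_i(a)\le p_i+4s_\ell$ for all $a\in S$ and $i>k$.

This is clear for $\ell=1$. If stage $\ell$ finds no witness, then $p_i|\hat w(a_i)-\bar w_t(a_i)|\le s_\ell/K$ for all $a\in S$ and all $i$. Telescoping gives, for every prefix length $n$,
$$\Big|\prod_{i\le n}(1-\hat w(a_i))-\prod_{i\le n}(1-\bar w_t(a_i))\Big|\le\sum_{i\le n}p_i|\hat w(a_i)-\bar w_t(a_i)|\le s_\ell.$$
All rewards and examination probabilities in $S$ are therefore estimated to within $s_\ell$. The claim follows for $\ell+1$.

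Now write $s=s_\ell$, and let $p$ and $\bar p$ belong to the witness. Since $s\le s/\bar p\le1/2$, there is an $h\in[\ell]$ with $2^{-h}\le s/\bar p<2^{1-h}$. Take $h_t=h$. The stopping condition gives $\|x\|_{V_\ell^{-1}}>\epsilon_h$.

We have $R_t\le1-f(a_t,\bar w_t)\le p$. If the witness lies beyond position $k$, then $R_t\bar p\le R_tp+4sR_t\le12sp$. Otherwise $p\ge\kappa$, so $R_t\bar p\le8sp/\kappa$. In both cases, using $\bar p\le1$,
$$R_t\le\frac{12p}{\kappa s}\Big(\frac s{\bar p}\Big)^2\le\frac{48K^2\beta^2}{\kappa s}\,p\,\epsilon_h^2.$$
The conditional expectation of $Y_t$ is $p/(LK)$. Combining this with the last display, and with $R_t\le p$, gives (8). ∎

For the next two lemmas, fix a cluster of size $m$ and a layer $\ell$. Let $N$ be the length of the epoch. Let $\Sigma_\tau$ be the Gram matrix of all records made by this cluster in this layer up to time $\tau$, whether uploaded or not. Define
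$$H_\tau^h=\{x:\|x\|_{\Sigma_\tau^{-1}}>\epsilon_h\},\qquad q_\tau^h=\rho(H_\tau^h).$$
These sets shrink as $\tau$ grows, and $H_\tau^h\subseteq H_\tau^\ell$ for $h\le\ell$.

**Lemma 4 (Leaks).** We have
$$\frac mM\,\mathbb E\sum_{\tau=1}^N(q_{\tau-1}^\ell)^r\le\frac Q{s_\ell^2}.$$

*Proof.* Condition on the past at time $\tau$. With probability at least $(m/M)(q_{\tau-1}^\ell)^r$, the user belongs to the cluster and at least $r$ items lie in $H_{\tau-1}^\ell$. At most $k-1$ items then lie outside this set. So every feasible list has an item of the set among its first $k$ positions.

Those positions have $\bar p_i=1$, and $V_\ell\preceq\Sigma_{\tau-1}$. Algorithm 1 therefore stops by stage $\ell$, whether or not the round is accurate. The played list also has an item of $H_{\tau-1}^\ell$ among its first $k$ positions. That item is recorded in layer $\ell$ with probability at least $\kappa/(LK)$.

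By (F1), at most $\Lambda/\epsilon_\ell^2$ such records can be made. The left side is thus at most $LK\Lambda/(\kappa\epsilon_\ell^2)\le Q/s_\ell^2$. ∎

Put $\eta=10/B$ and $\tau^-=\lfloor\tau/(1+\eta)\rfloor$.

**Lemma 5 (Stale information).** Call a round $\tau$ of the cluster *stale* if some item of that round lies in $H_{\tau^-}^h\setminus H_{\tau-1}^h$ for some $h\le\ell$. With $n=mT/M$, the expected number of stale rounds is at most
$$\eta IL\,n\Big(\frac Q{s_\ell^2n}\Big)^{1/r}.$$

*Proof.* Both sets are determined before round $\tau$. The conditional probability of a stale round is therefore at most $(m/M)\,I\sum_{h\le\ell}(q_{\tau^-}^h-q_{\tau-1}^h)$.

Expand each difference into the nonnegative decrements $q_{v-1}^h-q_v^h$. Decrement $v$ occurs only when $v<\tau<(1+\eta)v$, so it occurs at most $\eta v$ times. Summation by parts gives
$$\sum_{\tau=1}^N(q_{\tau^-}^h-q_{\tau-1}^h)\le\eta\sum_{v=1}^{N-1}v\,(q_{v-1}^h-q_v^h)\le\eta\sum_{\tau=1}^Nq_{\tau-1}^\ell.$$
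By Hölder's inequality and Lemma 4,
$$\frac mM\,\mathbb E\sum_{\tau=1}^Nq_{\tau-1}^\ell\le n^{1-1/r}(Q/s_\ell^2)^{1/r}.$$
Summing over $h\le\ell$ proves the lemma. ∎

Call round $\tau$ *current* if the active agent's views contain all records made by its cluster up to time $\tau^-$.

**Lemma 6 (Delay).** Under the timed protocol, the expected number of rounds in the epoch that are not current is $\tilde O(BM)$.

*Proof.* Assume the window event. Consider a round $\tau\ge B\omega$ that ends without a contact. The agent's last exchange took place after time $\tau/(1+1/B)$.

A record made at time $v$ is uploaded no later than its owner's first arrival at or after time $(1+1/B)v$. It is thus on the server before time $(1+1/B)v+\omega$. For $v\le\tau^-$ and $B\ge4$,
$$\Big(1+\frac1B\Big)\Big[\Big(1+\frac1B\Big)v+\omega\Big]\le\frac{1+3/B}{1+10/B}\,\tau+\frac{2\tau}B\le\tau.$$
So the round is current. The other rounds number at most $B\omega+M(1+2B\log T)$. Failure of the window event adds at most one in expectation. ∎

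### B.3 Regret Analysis

**Proof of Theorem 2(a).** By Lemmas 2, 3 and 6, the rounds of the epoch that are inaccurate, are not current, or have stage $L+1$ contribute $\tilde O(BM)$ regret.

Fix a cluster of size $m$ and a stage $\ell\le L$. Write $s=s_\ell$ and $n=mT/M$. Let $\mathcal R$ be the expected regret of the cluster's remaining rounds of this stage. We bound it in three ways.

First, Lemma 3 gives $\mathcal R\le8sn$.

Second, every view contains the agent's own records. Applying (F1) to each agent's records gives $\sum Y_t\epsilon_{h_t}^2\le m\Lambda$. By (8), $\mathcal R\le mQ/s$. These two bounds imply
$$\mathcal R\le\sqrt{8mQn}.\tag{9}$$

Third, in a current round of scale $h$, the witness lies in $H_{\tau^-}^h$. Either it lies in $H_{\tau-1}^h$, or the round is stale. Over rounds of the first kind, (F1) applied to $\Sigma_\tau$ gives $\sum Y_t\epsilon_{h_t}^2\le\Lambda$. By (8), they cost at most $Q/s$. Each round of the second kind costs at most $8s$. With $y=Q/(s^2n)$ and $g=80IL/B$, Lemma 5 yields
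$$\mathcal R\le Q/s+g\,sn\,y^{1/r}.$$

Note that $Q/s=\sqrt{Qn}\,y^{1/2}$ and $sn=\sqrt{Qn}\,y^{-1/2}$. If $y\ge1$, the first bound gives $\mathcal R\le8\sqrt{Qn}$. If $y<1$, the other two give
$$\mathcal R\le\sqrt{Qn}\,\Big(1+\min\big\{my^{1/2},\ gy^{1/r-1/2}\big\}\Big).$$
Bound the minimum by the geometric mean with weights $\frac{r-2}{2r-2}$ and $\frac r{2r-2}$. The powers of $y$ cancel, so in every case
$$\mathcal R\le\sqrt{Qn}\,\Big(8+m^{\frac{r-2}{2r-2}}\,g^{\frac r{2r-2}}\Big).\tag{10}$$

Now sum over the clusters. Bound (9) sums to $\sqrt{8QMT}$. After substituting $n=mT/M$, bound (10) is concave in $m$, so its sum is at most its value at $m=M/J$ multiplied by $J$. Since $I\le kr$ and $r/(2r-2)\le1$, this is at most
$$\sqrt{QJT}\,\Big(8+80kL\,(B^*/B)^{\frac r{2r-2}}\Big).$$
The smaller of the two sums is $O(kL\sqrt{QJT}\,\Phi(B))$. Summing over stages and epochs, and adding the clustering cost from Lemma 1, proves part (a). ∎

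**Proof of Theorem 2(b).** Inaccurate rounds and rounds of stage $L+1$ cost $O(1)$ per epoch. Fix a cluster and a stage $\ell\le L$ as above. Split its accurate rounds according to whether recording the witness in layer $\ell$ would trigger an exchange. This is determined before the tag and clicks are drawn.

By (7) and the second bound in (8), the rounds where it would do so cost at most $3LKm\Lambda$.

In the other rounds, use $\epsilon_{h_t}^2\le\|x\|^2_{W_\ell^{-1}}$. The exchanges cut the agents' timelines into at most $3m\Lambda+m$ intervals. Within each interval, the recorded witnesses that trigger no exchange have total $\|x\|^2_{W_\ell^{-1}}$ less than $1/m$. Hence $\sum Y_t\epsilon_{h_t}^2\le4\Lambda$, and these rounds cost at most
$$\min\{8sn,\ 4Q/s\}\le6\sqrt{Qn}.$$
Summing over clusters, stages and epochs, and applying Lemma 1, proves part (b). ∎

**Proof of Corollary 1.** Since $\sigma\le1/2$ and $I$ is fixed, (2) gives
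$$\tilde\lambda_x\ge\frac{\lambda_x}2\big(1-e^{-\lambda_x^2/2}\big)^I\ge M^{-O(1)}.$$
When $T$ is a large enough power of $M$, Theorem 1 applies and all additive terms in (1) and Theorem 2 are at most $\sqrt T$.

For the upper bound in item 1, use the timed protocol with $B=\max\{4,B^*\}$ if $B^*\le d$, and the triggered protocol otherwise.

For the lower bound, suppose the regret is less than $cA\sqrt{dJT/k}$ on all instances, for some polylogarithmic $A\ge1$. For large $M$ we have $A\le\sqrt{M/J}$, so Theorem 1(b) forces more than $M/8$ contacts. Let $B=\min\{d/10,\,B^*/A^2\}$. If $B<1/8$, this already exceeds $BM$. Otherwise $\Phi(B)\ge A$, and Theorem 1(a) forces more than $BM$ contacts.

For item 2, the conditions $r\ge3$ and $M/J\ge d^6$ give
$$\Phi(d/10)\ge(M/J)^{1/4}d^{-3/4}\ge\sqrt d\,(M/J)^{1/24}.$$
With at most $dM/10$ contacts, the lower bound of Theorem 1(a) therefore exceeds (1) for large $M$. ∎
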